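# ON THE LIMITING CURVES OF THE ROOTS, AND THE SIZE OF THE RESIDUALS, OF GMRES FOR A CONVECTION–DIFFUSION PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine where the roots of the orthogonal and residual polynomials of GMRES lie, and how large the residual is, after $j\approx tN$ steps on the five-point convection–diffusion matrix of a large $N\times N$ grid. The wind follows the grid lines and the mesh Péclet number is fixed: below one for central differences, arbitrary for exponential fitting. Any fixed shift is allowed that keeps the origin off the interval filled by the eigenvalues. Both questions are answered by one compact set $\Omega_t$, defined through a subharmonic envelope. It equals the limiting field of values up to a time $t_1>1$, then contracts, and is an ellipse from an explicit time $t_2$ on. Its Green function gives the worst-case residual at every step $j=O(N)$, up to a power of $N$. For a complex Gaussian right-hand side, both sets of roots are asymptotically distributed by its equilibrium measure. For the residual polynomial of a shifted problem we exclude the case in which the origin lies on the limiting curve.

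Key words: orthogonal polynomials, residual polynomials, GMRES, Ritz values, harmonic Ritz values, convection–diffusion, equilibrium measure

## 1. Introduction

### 1.1. Motivation

Consider the solution of a nonsingular linear system

$$A\underline x=\underline b \tag{1.1}$$

by GMRES [SaSc86], that is, by the conjugate gradient method with inner product matrix $B=A^*A$. We use no preconditioning, a zero initial guess and exact arithmetic. Step $j$ produces two polynomials. The residual polynomial $\rho_j$, of degree at most $j$, minimizes the norm of $\underline r_j=\rho_j(A)\underline b$ subject to $\rho_j(0)=1$. The orthogonal polynomial $\phi_j$, of degree $j$, makes $\phi_j(A)\underline b$ orthogonal to $\underline b,\dots,A^{j-1}\underline b$ in the $B$-inner product. In defining $\phi_j$ we also allow $B=I$, which is the Arnoldi process. The roots of $\phi_j$ are the $B$-Ritz values, and those of $\rho_j$ are the harmonic Ritz values.

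Manteuffel and Otto [MaOt94] located these roots in terms of the fields of values of $A$ and $A^{-1}$. They proposed to describe the spectrum by

$$\mathcal G_j=\mathcal H_j\cap\{\lambda: 1/\lambda\in\widehat{\mathcal H}_j\}, \tag{1.2}$$

where $\mathcal H_j$ is the convex hull of the roots of $\phi_j$ and $\widehat{\mathcal H}_j$ is that of the reciprocals of the roots of $\rho_j$. Their last experiments concern the operator

$$-\Delta u+\beta u_x+\gamma u \tag{1.3}$$

on the unit square with Dirichlet conditions. There the roots formed arcs at a distance from the spectrum, and $\mathcal G_j$ became informative only after a delay. No statement about all matrices and right-hand sides can account for such pictures, since Ritz values can be prescribed at will [DuMe12]. The purpose of this paper is to identify the arcs for (1.3) on large grids, and to show that they determine the convergence of the iteration.

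On an $N\times N$ grid with $h=1/(N+1)$, the matrix of (1.3), multiplied by $h^2$, is

$$A=\tau I-M,\qquad M=T\otimes I+I\otimes S, \tag{1.4}$$

where $T=\mathrm{tridiag}(ar,0,a/r)$ and $S=\mathrm{tridiag}(1,0,1)$ have order $N$. Let $\mathrm{Pe}=\beta h/2>0$. Central differences with $\mathrm{Pe}<1$ give $ar=1+\mathrm{Pe}$ and $a/r=1-\mathrm{Pe}$. Exponential fitting gives $a=\mathrm{Pe}/\sinh \mathrm{Pe}$ and $r=e^{\mathrm{Pe}}$ for every $\mathrm{Pe}$. In both cases $\tau=\tau_0+\gamma h^2$, with $\tau_0=2+a(r+1/r)$. Throughout, $N$ is large and $a,r,\tau$ are fixed, with

$$0<a\le 1,\qquad r>1,\qquad \tau\in\mathbb C\setminus\mathcal I,\qquad \mathcal I=[-2-2a,\,2+2a]. \tag{1.5}$$

The eigenvalues of $M$ lie in $\mathcal I$. The origin may lie inside the field of values of $A$. Central differences with $\mathrm{Pe}\ge1$, which include the two runs in [MaOt94], are not covered. From now on we write all polynomials in the variable $z=\tau-\lambda$, so that $\underline r_j=\rho_j(M)\underline b$ and $\rho_j(\tau)=1$.

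In Section 2 we construct a decreasing family of compact sets $\Omega_t$, with Green functions $g_t$, and show that it passes through three phases. Section 3 contains the main inequality: on $\Omega_t$, a polynomial $P$ of degree $tN$ is bounded by a power of $N$ times $\|P(M)\|$. In Section 4 we deduce that

$$N^{-C}e^{-jg_t(\tau)}\le\max_{\underline b\neq 0}\frac{\|\underline r_j\|}{\|\underline b\|}\le N^{C}e^{-jg_t(\tau)},\qquad t=j/N, \tag{1.6}$$

for $t$ in any bounded range, and that random right-hand sides follow the same curve up to a factor $e^{o(N)}$. In Section 5 we show that for complex Gaussian $\underline b$ both sets of roots are equidistributed on $\partial\Omega_t$ in the sense of potential theory. For $\rho_j$ we assume there that $\tau\notin\partial\Omega_t$ or $\tau=\tau_0$.

For Hermitian matrices, limiting Ritz value distributions and convergence curves were obtained by potential theory in [Ku00] and [BeKu01]. That work is our model, but it rests on the eigenvalue distribution, which plays no part here. Limiting GMRES curves for Ginibre matrices are given in [CGT23]. For convection–diffusion problems, Ernst [Er00] related the slow initial phase of GMRES to the field of values. For a stabilized finite element model with grid-aligned wind, Liesen and Strakoš [LiSt05] analyzed the length of that phase, and [DLS12] gives bounds for the acceleration that follows. The standard upper bounds are compared in [Em22]. We know of no published result that gives matching upper and lower bounds through all phases, or the limiting position of the roots, for such a problem.

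### 1.2. Notation

| | |
|---|---|
| $\mathcal P_k$ | Polynomials of degree at most $k$. |
| $\underline x,\underline b,\dots$ | Vectors; $\underline e_k$ is a coordinate vector. |
| $\underline b_*$ | The point source $\underline e_1\otimes\underline e_1$ at an inflow corner. |
| $\Vert P\Vert_K$ | Maximum modulus of $P$ on $K$. |
| $g_K,\ \mu_K$ | Green function (pole at infinity, zero on $K$) and equilibrium measure. |
| $L$ | $N+1$. |
| $t_*$ | An arbitrary fixed upper bound for $j/N$. |
| $C,\ c$ | Positive constants depending only on fixed parameters such as $a,r,\tau,t_*$. |

Vector and matrix norms are Euclidean and spectral, and $\|\cdot\|_F$ is the Frobenius norm. Estimates are asserted for all sufficiently large $N$.

We use three standard facts. In the first two, $K$ is a compact connected set with more than one point and with connected complement (cf. [Ra95], [Po92]).

**(P1)** If $P\in\mathcal P_k$, then $|P|\le\|P\|_Ke^{kg_K}$. Also $\Delta g_K=2\pi\mu_K$, and $\mu_K$ has support $\partial K$.

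**(P2)** $|g_K(z)-g_K(z')|\le C(|z-z'|/\operatorname{diam}K)^{1/2}$, with an absolute constant.

**(P3)** Let $w_N$ be subharmonic on a domain and locally uniformly bounded above. Then a subsequence converges, either locally uniformly to $w\equiv-\infty$, or in $L^1_{loc}$ to a subharmonic $w$. Along it, $\limsup w_N\le w$ at every point [Ho83, Theorem 4.1.9]. By the sub-mean inequality, a continuous upper bound for $w$ that holds almost everywhere holds everywhere.

## 2. The Sets $\Omega_t$

In this section we define the sets and establish their geometry, beginning with the growth of the resolvent.

### 2.1. The Resolvent

Let $\psi(w)$ be the root of $a(\psi+\psi^{-1})=w$ with $|\psi|\ge1$. It is analytic off $[-2a,2a]$, and $\log|\psi|$ is the Green function of that interval. Comparing $w$ with $2a\cos\arg\psi$ gives

$$\operatorname{dist}(w,[-2a,2a])\le a(|\psi|-|\psi|^{-1}). \tag{2.1}$$

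Let $s(z)$ be the point of $[-2,2]$ nearest to $z$, and put

$$R(z)=\min_{-2\le s\le2}|\psi(z-s)|=|\psi(z-s(z))|,\qquad Q(z)=\max\Big(0,\log\frac r{R(z)}\Big). \tag{2.2}$$

Each sublevel set of $R$ is the sum of a filled ellipse and $[-2,2]$. It is therefore convex and contains $\mathcal I=\{R=1\}$. The functions $\log R$ and $Q$ are Hölder continuous with exponent $1/2$. Off $\mathcal I$, the function $-\log R$ is subharmonic, being a continuous supremum of harmonic functions. We write $\mathcal F=\{R\le r\}$. This set is the limit of the fields of values of $M$, and it lies in the disk $|z|\le\tau_0$. Note also that $\|M\|\le\tau_0$.

The first estimate below is of a familiar kind (cf. [ReTr92]).

**Lemma 2.1.** *For $z\notin\mathcal I$ and every polynomial $P$,*

$$\|(z-M)^{-1}\|\le\frac{2N^2e^{NQ(z)}}{\operatorname{dist}(z,\mathcal I)}, \tag{2.3}$$

$$\|P(M)\|\le N^4\|P(M)\underline b_*\|. \tag{2.4}$$

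**Proof.** The matrix $M$ is orthogonally similar to the direct sum of the blocks $T+sI$, where $s$ runs over the eigenvalues of $S$. Also $T=aDSD^{-1}$ with $D=\mathrm{diag}(r^k)$. Let $U_k$ be the Chebyshev polynomials of the second kind, and put $w=z-s$ and $\psi=\psi(w)$. For $i\ge k$, the $(i,k)$ entry of the symmetric matrix $(w-aS)^{-1}$ is

$$\frac1a\,U_{k-1}\Big(\frac w{2a}\Big)\,\frac{\psi^{L-i}-\psi^{i-L}}{\psi^L-\psi^{-L}} .$$

Since $|U_{k-1}(w/2a)|\le k|\psi|^{k-1}$, (2.1) bounds every entry by $2N|\psi|^{-|i-k|}/\operatorname{dist}(z,\mathcal I)$. Conjugation by $D$ multiplies the entry by $r^{i-k}$, and (2.3) follows.

The matrix $U_{k-1}(S/2)$ maps $\underline e_1$ to $\underline e_k$. It has norm at most $k$, and its entries vanish more than $k-1$ places from the diagonal. Hence $r^{1-k}U_{k-1}(T/2a)\otimes U_{l-1}(S/2)$ has norm at most $N^3$, commutes with $M$, and maps $\underline b_*$ to $\underline e_k\otimes\underline e_l$. Each of the $N^2$ columns of $P(M)$ therefore has norm at most $N^3\|P(M)\underline b_*\|$. $\square$

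### 2.2. A Subharmonic Envelope

For $t>0$, let $\mathcal V_t$ be the set of subharmonic functions $v$ on $\mathbb C\setminus\mathcal I$ such that

$$v\le Q,\qquad v(z)\le-t\log|z|+O(1)\quad(z\to\infty).$$

Define

$$v_t=\sup_{v\in\mathcal V_t}v,\qquad \Omega_t=\mathcal I\cup\{v_t\ge0\},\qquad g_t=g_{\Omega_t},\qquad u_t=tg_t. \tag{2.5}$$

**Lemma 2.2.** *We have $v_t\in\mathcal V_t$. The set $\Omega_t$ is compact and star-shaped about $0$, it decreases with $t$, and $\mathcal I\subset\operatorname{int}\Omega_t\subset\Omega_t\subseteq\mathcal F$. Moreover,*

$$v_t=-u_t\quad\text{off }\Omega_t, \tag{2.6}$$

$$u_t\le u_{t'}\le u_t+(t'-t)g_{\mathcal I}\quad\text{for }t'\ge t. \tag{2.7}$$

**Proof.** For small $\epsilon>0$, the function $\epsilon-tg_{\mathcal I}$ belongs to $\mathcal V_t$. Thus $\mathcal I\subset\operatorname{int}\Omega_t$. By the maximum principle, every $v\in\mathcal V_t$ satisfies $v\le-tg_{\mathcal F}$ off $\mathcal F$. Since $Q$ is continuous, the upper regularization of $v_t$ lies in $\mathcal V_t$, and so equals $v_t$. It follows that $\Omega_t$ is a closed subset of $\mathcal F$.

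For $\vartheta\ge1$ we have $Q(\vartheta z)\le Q(z)$. Hence $v_t(\vartheta\,\cdot)\in\mathcal V_t$, and $v_t(\vartheta z)\le v_t(z)$. This shows that $\Omega_t$ is star-shaped. In particular $\Omega_t$, its interior and its complement are connected.

Off $\Omega_t$ we have $v_t<0$, so the maximum principle gives $v_t\le-u_t$ there. Replace $v_t$ by $-u_t$ off $\Omega_t$. The new function is upper semicontinuous and at most $Q$. It is harmonic off $\Omega_t$, and it inherits the sub-mean inequality from $v_t$ at the points of $\Omega_t\setminus\mathcal I$. It therefore lies in $\mathcal V_t$, which proves (2.6).

Thus $u_t=\max(-v_t,0)$ off $\mathcal I$. The remaining assertions follow from $\mathcal V_{t'}\subseteq\mathcal V_t$ and $v_t-(t'-t)g_{\mathcal I}\in\mathcal V_{t'}$. $\square$

### 2.3. The Three Phases

The curve $\partial\mathcal F$ is of class $C^{1,1}$. Hence $\nabla g_{\mathcal F}$ extends to it from outside as a continuous nonvanishing function (the Kellogg–Warschawski theorem, cf. [Po92]). The function $\log R$ is $C^1$ off $\mathcal I$. Put

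$$t_1=\min_{\partial\mathcal F}\frac{|\nabla\log R|}{|\nabla g_{\mathcal F}|},\qquad t_2=1+\frac1a,\qquad \mathcal E_t=\{tg_{\mathcal I}\le\log r\}.$$

The set $\mathcal E_t$ is a filled ellipse whose foci are the ends of $\mathcal I$.

**Theorem 2.3.** *We have $1<t_1<t_2$ and $\Omega_t\subseteq\mathcal F\cap\mathcal E_t$. Further, $\Omega_t=\mathcal F$ if and only if $t\le t_1$, and $\Omega_t=\mathcal E_t$ if and only if $t\ge t_2$.*

**Proof.** Let $w$ equal $Q$ on $\mathcal F\setminus\mathcal I$ and $-tg_{\mathcal F}$ off $\mathcal F$, so that $v_t\le w$. This function is subharmonic on each side of $\partial\mathcal F$. On $\partial\mathcal F$ its Laplacian has density $|\nabla\log R|-t|\nabla g_{\mathcal F}|$ with respect to arc length. So $w$ is subharmonic exactly when $t\le t_1$, and then $v_t=w$ and $\Omega_t=\mathcal F$. Conversely, if $\Omega_t=\mathcal F$, then $v_t=w=0$ on $\partial\mathcal F$. Thus $w$ satisfies the sub-mean inequality there and is subharmonic.

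Off $\mathcal F$, the function $\log(R/r)-g_{\mathcal F}$ is bounded and superharmonic, with zero boundary values. It is not identically zero, because $\log R=\operatorname{arcsinh}(|\operatorname{Im}z|/2a)$ is not harmonic in the strip $|\operatorname{Re}z|<2$. Hopf's lemma gives $t_1>1$.

By the maximum principle, $v_t\le\log r-tg_{\mathcal I}$, with equality everywhere or nowhere. Hence $\Omega_t\subseteq\mathcal E_t$. By (2.6), the two sets coincide exactly when $\log r-tg_{\mathcal I}\in\mathcal V_t$, that is, when

$$tg_{\mathcal I}\ge\min(\log R,\log r). \tag{2.8}$$

At $z=iy$, as $y\downarrow0$, we have $g_{\mathcal I}\sim y/(2+2a)$ and $\log R\sim y/(2a)$. So (2.8) requires $t\ge t_2$.

Now let $t\ge t_2$ and $\ell>0$. Then $a\sinh\ell\ge(1+a)\sinh(\ell/t)$, and the triangle inequality in the plane gives

$$2(1+a)\sqrt{\cos^2\theta+\sinh^2(\ell/t)}\le2|\cos\theta|+2a\sqrt{\cos^2\theta+\sinh^2\ell}.$$

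The two sides are the support functions of $\{tg_{\mathcal I}\le\ell\}$ and $\{\log R\le\ell\}$. The first set thus lies in the second for every $\ell$, which proves (2.8). Finally, $t_1<t_2$ because $\mathcal F$ is not an ellipse. $\square$

## 3. A Lower Bound for Polynomials in $M$

In this section we show that a polynomial of degree $tN$ cannot be small at $M$ unless it is small on $\Omega_t$. We work with the coefficients in

$$P\big(a(\psi+\psi^{-1})+s\big)=\sum_{k\in\mathbb Z}c_k(s)\psi^k,\qquad c_{-k}=c_k, \tag{3.1}$$

which are polynomials in $s$.

### 3.1. Removing the Reflections

Once the degree exceeds $N$, the entries of $P(M)$ mix the coefficients (3.1) with their reflections in the walls. We must show that these cannot cancel.

**Lemma 3.1.** *There is a monic polynomial $\sigma_N$, of degree at most $C$, with the following property. If $\deg P\le t_*N$ and $\|P(M)\underline b_*\|\le1$, then the coefficients (3.1) of $\sigma_NP$ satisfy*

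$$|c_k(s)|\le N^Cr^{-k},\qquad 0\le k\le N+1,\quad -2\le s\le2.$$

**Proof.** Treat $\psi$ and $\eta$ as independent variables, and put

$$m=a(\psi+\psi^{-1})+\eta+\eta^{-1},\qquad V=(\psi-\psi^{-1})(\eta-\eta^{-1}).$$

Let $G_{kl}$ be the coefficient of $\psi^k\eta^l$ in $VP(m)$, and let $\widetilde G_{kl}=\sum_{p,q}G_{k+2Lp,\,l+2Lq}$. This array is odd and $2L$-periodic in each index. Such arrays vanish when an index is $0$ or $L$, so multiplication by $m$ acts on their entries with $1\le k,l\le N$ as $aS\otimes I+I\otimes S$. For $P=1$ these entries form $\underline b_*$. Hence $(P(M)\underline b_*)_{kl}=r^{k-1}\widetilde G_{kl}$, and for all integers $k,l$,

$$|\widetilde G_{kl}|\le r^{1-\operatorname{dist}(k,2L\mathbb Z)}. \tag{3.2}$$

Let $\Lambda$ be the set of integer pairs $\mu=(p,q)$ with $|p|,|q|\le t_*+2$. Put

$$E_\mu=\psi^{2Lp}\eta^{2Lq},\qquad H=\sum_{\mu\in\Lambda}E_\mu VP(m).$$

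The coefficients of $H$ equal $\widetilde G_{kl}$ for $|k|,|l|\le(t_*+2)L$.

We separate the terms of $H$ with the derivation

$$X=(\eta-\eta^{-1})\,\psi\partial_\psi-a(\psi-\psi^{-1})\,\eta\partial_\eta .$$

It satisfies $Xm=0$ and $XE_\mu=L\ell_\mu E_\mu$, where the Laurent polynomials $\ell_\mu=2p(\eta-\eta^{-1})-2aq(\psi-\psi^{-1})$ are distinct. Therefore

$$X^iH=\sum_{\mu\in\Lambda} W_{i\mu}\,E_\mu P(m),\qquad W_{i\mu}=(X+L\ell_\mu)^iV,\qquad 0\le i<|\Lambda|. \tag{3.3}$$

Regard the $W_{i\mu}$ as elements of $\mathcal A=\mathbb C[L,\psi^{\pm1},\eta^{\pm1}]$, with $L$ an indeterminate and $XL=0$. Their determinant is nonzero, since its leading coefficient in $L$ is $V^{|\Lambda|}$ times the Vandermonde determinant of the $\ell_\mu$.

Let $\mathcal J$ be the set of $w\in\mathcal A$ for which there are finitely many $w_i\in\mathcal A$ with

$$wP(m)=\sum_iw_iX^iH \tag{3.4}$$

for every polynomial $P$ and every positive integer value of $L$. This is an ideal, and applying $X$ to (3.4) shows that $X\mathcal J\subseteq\mathcal J$. Cramer's rule for the unknown $E_{(0,0)}P(m)$ in (3.3) shows that $\det(W_{i\mu})\in\mathcal J$. Thus $\mathcal J\ne0$.

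We claim that $\mathcal J$ contains a nonzero element of $\mathbb C[L,m]$. We may assume $\mathcal J\neq\mathcal A$. In a Noetherian ring containing $\mathbb Q$, the minimal primes over an ideal that is stable under a derivation are also stable [Se67]. Let $\mathfrak p$ be a minimal prime over $\mathcal J$, and suppose that $\mathfrak p\cap\mathbb C[L,m]=0$. Since $\mathfrak p\ne0$, the fraction field of $\mathcal A/\mathfrak p$ has transcendence degree at most two, and so is algebraic over $\mathbb C(L,m)$. The derivation induced by $X$ vanishes on $\mathbb C(L,m)$, hence on the whole field. Now $X\psi=X\eta=0$ gives $\psi^2=\eta^2=1$ there. This makes $m$ a constant, a contradiction. Each of the finitely many minimal primes therefore contains a nonzero element of $\mathbb C[L,m]$. A power of the product of these elements lies in $\mathcal J$, which proves the claim.

Fix (3.4) for such an element $w=\sigma(L,m)$. This choice depends only on $a$ and $t_*$. Let $0\le k\le L$ and $|l|\le(t_*+1)L$. The $(k,l)$ coefficient on the right of (3.4) is a combination, with weights at most $N^C$, of the coefficients of $H$ within distance $C$ of $(k,l)$. By (3.2) it is at most $N^Cr^{-k}$. For larger $|l|$ the coefficient on the left vanishes. Summing over $l$, with $|\eta|=1$ and $s=\eta+\eta^{-1}$, gives the required bound for $\sigma(L,\cdot)P$. Finally, the leading coefficient of $\sigma(L,\cdot)$ is a nonzero polynomial in $L$. It is bounded away from zero for large $N$, and we divide by it. $\square$

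### 3.2. A Nearly Analytic Modification

The next step alters $P$ inside $\mathcal F$ so that it becomes negligible near $\mathcal I$ and stays analytic up to an error $N^Ce^{-NQ}$. The device is in the spirit of the pseudoanalytic extensions of Dyn'kin [Dy93].

**Lemma 3.2.** *Let $\deg P\le tN$ with $0<t\le t_*$. Suppose that $|c_k(s)|\le r^{-k}$ for $0\le k\le N+1$ and $-2\le s\le2$. Then $\|P\|_{\Omega_t}\le N^C$.*

**Proof.** Put

$$\Theta(\psi,s)=\sum_{k>N}c_k(s)\psi^k,\qquad Y=\psi\partial_\psi-a(\psi-\psi^{-1})\partial_s .$$

Since $Y$ annihilates (3.1), we have $kc_k=a(c_{k-1}'-c_{k+1}')$. Only two terms of $Y\Theta$ survive:

$$Y\Theta=a\big(c_{N+1}'\psi^N+c_N'\psi^{N+1}\big).$$

Markov's inequality on $[-2,2]$ gives

$$|Y\Theta|\le CN^2(|\psi|/r)^N,\qquad 1\le|\psi|\le2r,\quad -2\le s\le 2. \tag{3.5}$$

We first bound the remaining coefficients. Let $0\le\theta\le\pi$, $s\in[-2,2]$ and $x=2a\cos\theta+s$. Follow the path $(e^{i\vartheta},\,x-2a\cos\vartheta)$, with $\vartheta\in[-\theta,\theta]$ if $x\ge0$ and $\vartheta\in[\theta,2\pi-\theta]$ if $x<0$. Its second coordinate lies in $[x-2a,s]$ or $[s,x+2a]$ respectively. Because $a\le1$, it stays in $[-2,2]$. Along the path $d\Theta/d\vartheta=iY\Theta$, so

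$$|\Theta(e^{i\theta},s)-\Theta(e^{-i\theta},s)|\le CN^2r^{-N}.$$

Taking Fourier coefficients in $\theta$ yields

$$|c_k(s)|\le CN^2r^{-N},\qquad k>N. \tag{3.6}$$

The function $F_s(z)=\Theta(\psi(z-s),s)$ is analytic off $\mathcal I$. Define

$$\widehat P(z)=F_{s(z)}(z)\ \text{ on }\mathcal F\setminus\mathcal I,\qquad \widehat P=P\ \text{ off }\mathcal F .$$

With $\delta=N^{-2}$, this function has three properties.

(a) $|\widehat P-P|\le N^C$. Indeed, on $\mathcal F$ we have $P-\widehat P=\sum_{k\le N}c_k\psi^k$ with $1\le|\psi|\le r$.

(b) $|\widehat P|\le N^Cr^{-N}$ within distance $2\delta$ of $\mathcal I$. This follows from (3.6), since $R\le1+C/N$ there.

(c) If $\operatorname{dist}(z_0,\mathcal I)\ge2\delta$, there is an analytic $F$ on the disk $|z-z_0|\le\delta$ with $|\widehat P-F|\le N^Ce^{-NQ}$ on that disk.

To prove (c), suppose first that the disk is not contained in $\mathcal F$. Then $NQ\le C$ on it, and $F=P$ will do. Otherwise take $F=F_{s(z_0)}$. We have

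$$\partial_sF_s(z)=-\frac{Y\Theta}{a(\psi-\psi^{-1})},\qquad\psi=\psi(z-s).$$

For $s$ between $s(z)$ and $s(z_0)$, which differ by at most $\delta$, we have $|\psi|\le(1+C/N)R(z)$. By (2.1), the denominator has modulus at least $\delta$. Integrating in $s$ and using (3.5) gives (c).

Now let $\varphi$ map the complement of $\mathcal I$ conformally into the unit disk, with $z=(1+a)(\varphi+\varphi^{-1})$. The function $\chi=|\varphi|^2$ is at most $1$, and $\Delta\chi=4|\varphi'|^2$ has a positive lower bound on bounded sets. Consider the bounded function

$$\Psi=|\widehat P|\,e^{Nv_t+\chi}\quad\text{on }\mathbb C\setminus\mathcal I,$$

and let $\Psi_{\max}$ be its supremum. Since $\log\Psi$ is subharmonic off $\mathcal F$, the supremum may be taken over $|z_0|\le\tau_0+1$.

Within distance $2\delta$ of $\mathcal I$, (b) and $v_t\le\log r$ give $\Psi\le N^C$. At any other such $z_0$, take $F$ from (c). As $v_t\le Q$, the function $|F|e^{Nv_t+\chi}$ differs from $\Psi$ by at most $N^C$ on the disk. The mean of its logarithm over $|z-z_0|=\delta$ is at least the central value plus $c\delta^2$. Therefore

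$$\big(\Psi(z_0)-N^C\big)e^{c\delta^2}\le\Psi_{\max}+N^C .$$

Taking the supremum over $z_0$ gives $\Psi_{\max}\le N^C$, with a larger $C$. By (a) and (2.6), $|P|\le N^Ce^{Nu_t}$ off $\Omega_t$. Hence $|P|\le N^C$ on $\partial\Omega_t$, and so on $\Omega_t$. $\square$

### 3.3. The Point Source

It remains to divide out the auxiliary factor.

**Lemma 3.3.** *Let $1\le j\le t_*N$ and $1\le d\le N$, and put $t=j/N$ and $t'=(j+d)/N$. If $P\in\mathcal P_j$, $q\in\mathcal P_d$ and $\max_{|z|\le\tau_0}|q|\ge1$, then*

$$\|P\|_{\Omega_t}\le N^{Cd}\,\|qP\|_{\Omega_{t'}} .$$

**Proof.** About any point of $\Omega_t$ there is a circle of radius at most $N^{-2}$ that stays at distance at least $N^{-4}$ from the zeros of $q$. For $w$ on this circle, $|w'|\le\tau_0$ and $q(\zeta)=0$, we have $|w'-\zeta|\le CN^4|w-\zeta|$. So $|q(w)|\ge N^{-Cd}$. By (P1), (2.7) and (P2),

$$|qP|\le\|qP\|_{\Omega_{t'}}\,e^{Nu_t+dg_{\mathcal I}}\le C^d\|qP\|_{\Omega_{t'}}$$

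on the circle. The maximum principle completes the proof. $\square$

**Theorem 3.4.** *Assume (1.5). Let $1\le j\le t_*N$ and $t=j/N$. Every $P\in\mathcal P_j$ satisfies*

$$\|P\|_{\Omega_t}\le N^C\|P(M)\underline b_*\| .$$

**Proof.** By homogeneity it is enough to show that $\|P(M)\underline b_*\|\le1$ implies $\|P\|_{\Omega_t}\le N^C$. Apply Lemma 3.1, then Lemma 3.2 to $N^{-C}\sigma_NP$ with $t_*+1$ in place of $t_*$, and then Lemma 3.3 with $q=\sigma_N$. $\square$

### 3.4. Random Right-Hand Sides

Call a random vector $\underline b$ *diffuse* if the following hold for some fixed $\kappa\geq 0$:

- $\|\underline b\|\le N^\kappa$ with probability at least $1-N^{-2}$;
- given all its other real coordinates, the real part of its first entry has a density bounded by $N^\kappa$.

Real and complex standard Gaussian vectors are diffuse. So is any fixed unit vector with Gaussian noise of size $N^{-\kappa}$, $\kappa\ge1$, added to its first entry alone.

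**Theorem 3.5.** *Assume (1.5) and let $\underline b$ be diffuse. With probability at least $1-2N^{-2}$, for all $1\le j\le t_*N$ and all $P\in\mathcal P_j$,*

$$\|P\|_{\Omega_{j/N}}\le N^{C\sqrt N}\|P(M)\underline b\| .$$

**Proof.** Let $d=\lceil\sqrt N\rceil$ and $J=\lfloor t_*N\rfloor+d$. By Theorem 3.4, $\|P(M)\underline b_*\|$ is a norm on $\mathcal P_J$. Let $\Gamma$ be the matrix of the form $\|P(M)\underline b\|^2$ in a basis that is orthonormal for this norm.

Write $\underline b=x\underline b_*+\underline b'$, where $x$ is the real part of the first entry. Then $\det\Gamma$ is a monic polynomial of degree $2(J+1)$ in $x$. Except with probability $N^{-2}$, $x$ is at distance at least $N^{-\kappa-4}$ from all its roots, and so $\det\Gamma\ge N^{-CN}$. If also $\|\underline b\|\le N^\kappa$, then (2.4) bounds every eigenvalue of $\Gamma$ by $N^C$. The $(d+1)$st smallest eigenvalue is therefore at least $N^{-C\sqrt N}$.

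Let $0\ne P\in\mathcal P_j$. The space $P\cdot\mathcal P_d$ has dimension $d+1$. By the minimax principle it contains some $qP\ne0$ with

$$\|(qP)(M)\underline b_*\|\le N^{C\sqrt N}\|(qP)(M)\underline b\| .$$

Scale $q$ so that $\max_{|z|\le\tau_0}|q|=1$. Then $\|q(M)\|\le1$ by von Neumann's inequality. Apply Theorem 3.4 to $qP$, and then Lemma 3.3. $\square$

## 4. The Residuals

In this section we obtain the convergence curve. The lower bounds come from Section 3. The upper bound needs only the resolvent estimate and the usual duality for a least squares problem.

**Theorem 4.1.** *Assume (1.5). Let $1\le j\le t_*N$ and $t=j/N$.*

*(i) For every $\underline b\ne0$,*

$$\frac{\|\underline r_j\|}{\|\underline b\|}\le\min_{P\in\mathcal P_j,\ P(\tau)=1}\|P(M)\|\le N^Ce^{-jg_t(\tau)} .$$

*(ii) Let $\underline b=\underline e_1\otimes\underline w$ consist of inflow data. Suppose that each coefficient of $\underline w$ in the orthonormal eigenbasis of $S$ has modulus at least $N^{-\kappa}\|\underline w\|$, with $\kappa$ fixed, as holds for $\underline b=\underline b_*$. Then*

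$$\|\underline r_j\|\ge N^{-C}e^{-jg_t(\tau)}\|\underline b\| .$$

*(iii) If $\underline b$ is diffuse, then with probability at least $1-2N^{-2}$, for all such $j$,*

$$\|\underline r_j\|\ge N^{-C\sqrt N}e^{-jg_t(\tau)}\|\underline b\| .$$

**Proof.** The first inequality in (i) is immediate. For the second, let $P\in\mathcal P_j$ minimize $\|P(M)\|_F$ subject to $P(\tau)=1$. Put $Z=P(M)/\|P(M)\|_F$ and

$$f(z)=\operatorname{tr}\big(Z^*A(z-M)^{-1}\big).$$

Minimality gives $\operatorname{tr}(Z^*AM^k)=0$ for $0\le k<j$. Hence $f(z)=O(z^{-j-1})$ at infinity, and $f(\tau)=\operatorname{tr}Z^*=\|P(M)\|_F$.

With $\varphi$ as in Section 3.2, let $\iota(z)=\varphi^{-1}\big((1-N^{-2})\varphi(z)\big)$. Then $\operatorname{dist}(\iota(z),\mathcal I)\ge cN^{-4}$ and $|\iota(z)-z|\le CN^{-2}(1+|z|)$. In particular $Q\circ\iota\le Q+C/N$. By (2.3), the function $N^{-1}\log|N^{-C}f\circ\iota|$ belongs to $\mathcal V_t$. At $\tau'=\iota^{-1}(\tau)$ this gives

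$$\|P(M)\|_F\le N^Ce^{Nv_t(\tau')}.$$

The minimum in (i) is also at most $1$, so it is at most $N^Ce^{-Nu_t(\tau')}$. Since $|\tau'-\tau|\le CN^{-2}$, (P2) allows us to replace $\tau'$ by $\tau$.

For the lower bounds, (P1) gives $1=\rho_j(\tau)\le e^{jg_t(\tau)}\|\rho_j\|_{\Omega_t}$. Part (iii) now follows from Theorem 3.5. In (ii), let $w_s$ be the coefficients of $\underline w$. For every polynomial $P$,

$$\|P(M)\underline b\|^2=\sum_s|w_s|^2\,\|P(T+sI)\underline e_1\|^2\ge N^{-2\kappa}\|\underline b\|^2\,\|P(M)\underline b_*\|^2,$$

and Theorem 3.4 applies. $\square$

Theorem 2.3 now describes the worst-case residual, up to powers of $N$ and for bounded $j/N$.

- For $j\le t_1N$ it is $e^{-jg_{\mathcal F}(\tau)}$, the value predicted by the field of values.
- For $j\ge(1+1/a)N$ it is $\min(1,r^Ne^{-jg_{\mathcal I}(\tau)})$, the value predicted by the eigenvalue interval and the condition number of the eigenvectors.
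- For fixed $t\in(t_1,t_2)$ and $\tau\notin\Omega_t$ it is exponentially smaller than both. Indeed, $\Omega_t$ is then a proper subset of both $\mathcal F$ and $\mathcal E_t$, so its Green function at $\tau$ is strictly larger than theirs.

When the origin belongs to the limiting field of values of $A$, as it does for $\gamma=0$, we obtain the length of the delay.

**Corollary 4.2.** *Let $\tau\in\mathcal F\setminus\mathcal I$ and $t_0=\max\{t:\tau\in\Omega_t\}$, so that $t_0\ge t_1>1$. For $\underline b$ as in Theorem 4.1(ii), $\|\underline r_j\|\ge N^{-C}\|\underline b\|$ whenever $j\le t_0N$. For each $\epsilon>0$ there is $c>0$ such that $\|\underline r_j\|\le e^{-cN}\|\underline b\|$ for all $\underline b$ and all $j\ge(t_0+\epsilon)N$.*

**Proof.** The maximum exists because $u_t(\tau)$ is continuous in $t$ by (2.7) and $\Omega_t\subseteq\mathcal E_t$. Apply Theorem 4.1 and the monotonicity of $\|\underline r_j\|$. $\square$

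## 5. The Roots

In this section $\underline b$ is a standard complex Gaussian vector. It is known that the zeros of nearly extremal polynomials follow the equilibrium measure, provided the polynomials are not too small in the interior of the set [MhSa91]. The difficulty is to verify that proviso, and this is where the randomness is used.

### 5.1. Dependence on the Right-Hand Side

We treat three polynomials together, with $\phi_j$ taken monic.

| Case | Inner product | $\omega(z)$ | $\Pi$ |
|---|---|---|---|
| I | $B=I$ | $1$ | $\phi_j$ |
| II | $B=A^*A$ | $\tau-z$ | $\omega\phi_j$ |
| III | $B=A^*A$ | $\tau-z$ | $\rho_j$ |

Put $\mathcal W=\omega\mathcal P_{j-1}$. In each case $\Pi$ lies in a translate of $\mathcal W$ that does not depend on $\underline b$, and it is determined by

$$(w(M)\underline b)^*\,\Pi(M)\underline b=0,\qquad w\in\mathcal W. \tag{5.1}$$

Almost surely $\|P(M)\underline b\|$ is a norm on $\mathcal P_{j+1}$, since its Gram determinant is a polynomial in the real coordinates of $\underline b$ that does not vanish at $\underline b_*$. Define

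$$\pi=\frac{\Pi}{\|\Pi(M)\underline b\|},\qquad \underline y=\pi(M)\underline b,\qquad f(z)=\underline y^*\omega(M)(z-M)^{-1}\underline b .$$

By (5.1), $f(z)=O(z^{-j-1})$ at infinity. For $p\in\mathcal P_j$, the matrix $(p(z)-p(M))(z-M)^{-1}$ is a polynomial in $M$ of degree less than $j$. So (5.1) also gives

$$\underline y^*\omega(M)p(M)(z-M)^{-1}\underline b=p(z)f(z),\qquad p\in\mathcal P_j. \tag{5.2}$$

**Lemma 5.1.** *Let $1\le j\le t_*N$, and fix $z_0$ with $\omega(z_0)\ne0$. With probability $1-O(N^{-2})$ there is a polynomial $k\in\mathcal W$ such that $\|k(M)\underline b\|=1$, $|k(z_0)|\ge N^{-C}$, and*

$$|k(z)f(z)|\le N^C\,|\pi(z_0)|\,|\omega(z)|\,\|(z-M)^{-1}\|,\qquad z\notin\mathcal I. \tag{5.3}$$

**Proof.** By Cramer's rule, $\Pi(z_0)$ is a quotient of two polynomials of degree at most $2j$ in the $2N^2$ real coordinates of $\underline b$. Let $G$ be a nonzero polynomial of this degree, let $x$ be one coordinate, and condition on the others. Except with probability $O(jN^{-5})$, $x$ is at distance at least $N^{-5}$ from all roots of $G$, and then $|\partial_xG|\le2jN^5|G|$. Taking a union over the coordinates, we obtain

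$$\|\nabla_{\underline b}\,\Pi(z_0)\|\le N^C|\Pi(z_0)| \tag{5.4}$$

with probability $1-O(N^{-2})$. This is trivial if the numerator vanishes identically. We may also assume that $\|\underline b\|\le N^2$.

Let $k$ be the normalized reproducing kernel of $\mathcal W$ at $z_0$. Thus $\|k(M)\underline b\|=1$, $k(z_0)>0$, and

$$w(z_0)=k(z_0)\,(k(M)\underline b)^*w(M)\underline b,\qquad w\in\mathcal W.$$

Taking $w=\omega$ shows that $k(z_0)\ge N^{-C}$.

Differentiate (5.1), with $w$ fixed, as $\underline b$ moves in a direction $\underline e$. The derivative $\dot\Pi$ lies in $\mathcal W$. Setting $w=k$ afterwards, we find

$$\dot\Pi(z_0)=-k(z_0)\big[(k(M)\underline e)^*\Pi(M)\underline b+(k(M)\underline b)^*\Pi(M)\underline e\big].$$

The first term is conjugate linear in $\underline e$ and the second is linear. Using (5.4) for both $\underline e$ and $i\underline e$ therefore bounds each term separately. The bound on the first gives $\|k(M)^*\underline y\|\le N^C|\pi(z_0)|$. Now apply (5.2) with $p=k/\omega$. $\square$

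### 5.2. The Limiting Distribution

**Theorem 5.2.** *Assume (1.5). Let $j/N\to t\in(0,\infty)$, and for each $N$ let $\underline b$ be a standard complex Gaussian vector. Then almost surely*

$$\frac1j\sum_{\phi_j(z)=0}\delta_z\ \longrightarrow\ \mu_{\Omega_t}$$

*weakly, both for $B=I$ and for $B=A^*A$, roots being counted with multiplicity. The same holds for the roots of $\rho_j$, provided that $\tau\notin\partial\Omega_t$ or $\tau=\tau_0$.*

**Proof.** By the Borel–Cantelli lemma we may fix an outcome for which the following hold for all large $N$: the bound $\|\underline b\|\le N^2$; the conclusion of Theorem 3.5 with $t_*=t+1$; and the conclusion of Lemma 5.1 at $z_0=0$ in all three cases, and at $z_0=\tau$ in Case I. By (P1) and (2.7),

$$N^{-1}\log|P|\le u_t+o(1)\quad\text{locally uniformly, for }P\in\mathcal P_{j+1}\text{ with }\|P(M)\underline b\|=1. \tag{5.5}$$

By (P3) and (2.3), every subsequence has a further subsequence along which

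$$N^{-1}\log|\pi|\to u\ \text{ on }\mathbb C,\qquad N^{-1}\log|f|\to v\ \text{ on }\mathbb C\setminus\mathcal I .$$

Here $u\le u_t$ and $v\le Q$. The Schwarz lemma gives $|f(z)|\le N^C((\tau_0+1)/|z|)^{j+1}$ for $|z|\ge\tau_0+1$. Hence $v\in\mathcal V_t$ or $v\equiv-\infty$, and in either case $v\le v_t$.

It suffices to prove that $u=u_t$ for all such limits. Taking Laplacians then gives convergence against compactly supported test functions. This is weak convergence, because our measures have mass at most $1$ and the limit has mass $1$. The extra root of $\pi$ in Case II does not affect the limit. We postpone Case III with $\tau\in\operatorname{int}\Omega_t$ to Step 3.

*Step 1: the exterior.* Put $p=\pi/\omega$ in Cases I and II, and $p=\pi$ in Case III. The functions $N^{-1}\log|zp(z)f(z)|$ are subharmonic on the complement of $\Omega_t$ in the Riemann sphere. Their limit $u+v$ is at most $0$ there, by (2.6). We show that they are at least $-o(1)$ at one fixed point of this domain.

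In Cases I and II, (5.2) gives $pf=\underline y^*(z-M)^{-1}\underline y$, so $zpf=1$ at infinity. In Case III it gives $pf=\underline y^*A(z-M)^{-1}\underline y$. If $\tau\notin\Omega_t$, we use the value $zpf=\tau\neq0$ at $z=\tau$. If $\tau=\tau_0$, we use the value $\underline y^*A\underline y$ at infinity. Its real part is at least $cN^{-2}$, because the Hermitian part of $M$ has largest eigenvalue $\tau_0\cos(\pi/L)$.

By (P3) and the maximum principle, $u+v\equiv0$ on this domain. Thus

$$u=u_t\quad\text{and}\quad v=v_t\qquad\text{off }\Omega_t. \tag{5.6}$$

*Step 2: the interior.* Let $z_0\in\operatorname{int}\Omega_t$ be one of the points at which we have assumed Lemma 5.1. We claim that

$$\liminf N^{-1}\log|\pi(z_0)|\ge0. \tag{5.7}$$

Suppose instead that $|\pi(z_0)|\le e^{-2\epsilon N}$ along a subsequence, with $\epsilon>0$. Pass to a further subsequence along which $u$ and $v$ exist and $N^{-1}\log|k|\to w$. By (5.5), $w\le0$ on $\operatorname{int}\Omega_t$, while $w(z_0)\ge0$. The interior is connected, so $w=0$ on it. By upper semicontinuity, $w\ge0$ on its closure $E$.

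From (5.3) and (2.3) we get $w+v\le Q-2\epsilon$ off $\mathcal I$. Hence $v\le Q-2\epsilon$ on $E\setminus\mathcal I$. Let $\mathcal D$ be the set of points at distance less than $\delta$ from $E$. By upper semicontinuity and $\mathcal I\subset\operatorname{int}E$, we have $v\le Q-\epsilon$ on $\mathcal D\setminus\mathcal I$ if $\delta>0$ is small.

The set $\mathcal D$ is star-shaped, so the domain $\mathcal D\setminus\mathcal I$ is regular for the Dirichlet problem. Let $\chi$ be harmonic on it, with boundary values $\epsilon$ on $\mathcal I$ and $0$ on $\partial\mathcal D$. Extend $\chi$ by zero outside $\mathcal D$. Then $\chi$ is subharmonic off $\mathcal I$, and $v+\chi\in\mathcal V_t$. Thus $v+\chi\le v_t$.

However, a boundary point of $E$ is not interior to $\Omega_t$, so $\mathcal D$ contains points outside $\Omega_t$. At such points $\chi>0$, and $v=v_t$ by (5.6). This contradiction proves (5.7).

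Taking $z_0=0$ gives $u(0)\ge0$, and hence $u=0$ on $\operatorname{int}\Omega_t$. On $\partial\Omega_t$ we have $u\le0$, and also $u\ge0$ by (5.6) and upper semicontinuity. Therefore $u=u_t$ everywhere.

*Step 3: the residual polynomial when $\tau\in\operatorname{int}\Omega_t$.* Let $p_0,\dots,p_j$ be the orthonormal polynomials of Case I. The normalized residual polynomial is their kernel polynomial,

$$\pi=\frac1{\pi(\tau)}\sum_{i=0}^j\overline{p_i(\tau)}\,p_i,\qquad \pi(\tau)=\frac1{\|\underline r_j\|}.$$

Here $N^{-2}\le\pi(\tau)\le e^{o(N)}$, by $\|\underline b\|\le N^2$ and (5.5). By (5.7) in Case I, $|p_j(\tau)|\ge e^{-o(N)}$.

Let $f$ be the function of Case I. The value of $z\pi f$ at infinity is $\overline{p_j(\tau)}/\pi(\tau)$, whose modulus is at least $e^{-o(N)}$. The argument of Step 1 gives $u=u_t$ off $\Omega_t$. Since $u(\tau)\ge0$, we conclude as at the end of Step 2. $\square$

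### 5.3. Implications

Since $\mathcal I\subset\operatorname{int}\Omega_t$, under the hypotheses of Theorem 5.2 a fixed neighborhood of the spectrum contains only $o(N)$ roots of either kind. This is so even when the residual is already exponentially small. The limiting curve lies between the spectrum and the boundary of the limiting field of values. Exponential convergence begins when this curve, as it contracts, leaves the origin behind. From then on the construction (1.2) encloses the spectrum.

**Corollary 5.3.** *In Theorem 5.2, suppose that $\tau\notin\Omega_t$. Almost surely, each compact subset of $\tau-\operatorname{int}\Omega_t$ lies in $\mathcal G_j$ for all large $N$. In particular, $\mathcal G_j$ then contains the spectrum of $A$.*

**Proof.** In the $\lambda$-plane, each boundary point of $\Omega'=\tau-\Omega_t$ is a limit of roots of both kinds, by Theorem 5.2 and (P1). A compact subset of $\operatorname{int}\Omega'$ lies in the interior of the convex hull of finitely many boundary points. It therefore lies in $\mathcal H_j$ for large $N$. Since $0\notin\Omega'$, the same argument applies to the compact set $1/\Omega'$ and to $\widehat{\mathcal H}_j$. $\square$

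The results also extend to the cube in $\nu\ge3$ dimensions, where $S$ in (1.4) is replaced by the Kronecker sum of $\nu-1$ copies of $S$.

**Corollary 5.4.** *Divide the matrix for the cube by $\nu-1$, and assume that (1.5) holds with $a/(\nu-1)$ and $\tau/(\nu-1)$ in place of $a$ and $\tau$. With these parameters, Theorem 4.1(i), Theorem 4.1(iii) for standard Gaussian $\underline b$, and Theorem 5.2 remain true.*

**Proof.** The scaled $M$ is an orthogonal direct sum of blocks $T/(\nu-1)+sI$ with $|s|\le2\cos(\pi/L)$. So (2.3) and the bound on the Hermitian part still hold. Every eigenvalue of $S$ occurs among the values of $s$, so the planar matrix with the new parameters is an orthogonal summand. The component of $\underline b$ in that summand is standard Gaussian, and Theorem 3.5 carries over. The proofs use nothing else, except that $\|M\|$ is bounded and the order of $M$ is a power of $N$. $\square$

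## 6. Concluding Remarks

The basic tool of this paper is Theorem 3.4. Together with Theorem 4.1(i), it says that if powers of $N$ are ignored, $\Omega_t$ is the set on which every polynomial of degree $tN$ is bounded by its norm at $M$. In that sense $\Omega_t$ is an asymptotic polynomial numerical hull (cf. [Ne93], [Gr02]). Theorem 5.2 shows that the iteration traces the boundary of this set with its own roots.

The exponents $C$ depend on $t_*$ through the elimination in Lemma 3.1, and we have not computed them. The estimates therefore concern exponential behavior on large grids, and do not give iteration counts for a fixed modest tolerance. Theorem 5.2 allows $o(N)$ stray roots. Its proof needs a complex right-hand side to separate the two terms in Lemma 5.1.

The condition that $a$ be real and at most $1$ was needed for (3.6). We do not know the limiting curves for central differences with $\mathrm{Pe}>1$, or for a wind oblique to the grid. In those cases reflections from the walls may change the answer.
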